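# THE DYKSTRA ALGORITHM WITH INFINITELY MANY SETS: A SHARP EXPONENT FOR RANDOM CONTROL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $C_1,C_2,\ldots$ be closed convex subsets of $\mathbf R^n$ with intersection $C$. Let $f$ be a co-finite Legendre function which has a continuous positive definite Hessian on its zone, and suppose that the zone meets $C$. We study Dykstra's algorithm with Bregman projections when the sets are drawn independently with probabilities $p_i>0$. Let $m_k$ be the number of the $p_i$ in $(2^{-k-1},2^{-k}]$. If $m_k=O(k^3)$, the iterates converge almost surely to the projection of the given point onto $C$. If $n\ge3$, $\kappa>3n/(n-1)$ and $m_k\ge k^\kappa$ for all large $k$, then for every such $f$ there are half-spaces for which they converge almost surely to a wrong point of $C$. Hence, for $p_i$ proportional to $\exp(-i^\beta)$, the algorithm is correct in all dimensions if and only if $\beta\ge1/4$. For $p_i$ proportional to $i^{-2}$, even Hildreth's algorithm can fail in $\mathbf R^3$.

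**Keywords**. Bregman projection, Dykstra's algorithm, Hildreth's algorithm, $I$-projection, random control, semi-infinite programming.

**Mathematics Subject Classification**. 90C25, 90C34, 65K05.

## 1. INTRODUCTION

Dykstra's algorithm [6], [3] computes the projection of a point onto an intersection of convex sets by visiting one set at a time. It stores a memory vector for each set and revises it at the next visit to that set. For half-spaces it reduces to the method of Hildreth [10]. Han [9] and Gaffke and Mathar [8] recognized it as block coordinate optimization of a dual problem; see also Tseng [16].

Censor and Reich [5] formulated the algorithm with Bregman projections. Their Theorem 3.1 concerns finitely many half-spaces visited cyclically. Bauschke and Lewis [2] proved convergence for finitely many closed convex sets, and Bregman, Censor and Reich [4] gave another analysis. Quantitative results are due to Pinto and Pischke [14]. For finitely many constraints, Kiwiel [12] studied free-steering orders, and Necoara and Fercoq [13] studied randomly drawn ones. Hundal and Deutsch [11] considered infinite families and non-cyclic orders, for orthogonal projections.

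Censor and Reich list [11] among the earlier results and ask which of these results survive the passage to Bregman projections. We take up the case of an infinite family. Such a family cannot be swept cyclically, and a natural substitute is to fix probabilities $p_i>0$ and draw a set independently at each step. Almost surely every set is then visited with positive limiting frequency, and every cluster point is feasible. We know of no earlier result that decides whether the limit is the required projection.

The answer depends on the probabilities. Put

$$m_k\triangleq\#\{i\mid 2^{-k-1}<p_i\le 2^{-k}\}.\tag{1.1}$$

Under the hypotheses of Bauschke and Lewis, recalled in Section 2, we prove the following.

* If $m_k=O(k^3)$, the algorithm converges almost surely to the projection, for arbitrary closed convex sets (Theorem 3.1).
* If $n\ge3$ and $m_k\ge k^\kappa$ for all large $k$, where $\kappa>3n/(n-1)$, there are half-spaces in $\mathbf R^n$ for which it converges almost surely to another point (Theorem 4.1).

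Since $3n/(n-1)\to3$, no exponent larger than $3$ is valid in all dimensions. For example, $p_i=2^{-i}$ is always safe, while $p_i=6/(\pi i)^2$ is not. The second theorem applies to every function in the class, including $\frac12\|x\|^2$ and the negative entropy.

Section 2 describes the algorithm and proves a bound on the displacement of its iterates. The convergence theorem is in Section 3 and the counterexample in Section 4. Section 5 specializes both to $I$-projections. The Appendix collects the standard facts that we use.

## 2. THE ALGORITHMIC SCHEME WITH RANDOM CONTROL

Throughout, $f$ is a Legendre function on $\mathbf R^n$ with zone $S\triangleq\operatorname{int}\operatorname{dom}f$. We assume that $f$ is co-finite, that is, its conjugate $f^*$ is finite everywhere, and that $f$ has a continuous positive definite Hessian on $S$. We write

$$D_f(x,z)\triangleq f(x)-f(z)-\langle\nabla f(z),x-z\rangle,$$

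and $P^f_\Omega(z)$ for the minimizer of $D_f(\cdot,z)$ over $\Omega$. The sets $C_i$ are closed and convex, their intersection $C$ meets $S$, and $r\in S$ is given. The point sought is $x^*\triangleq P_C^f(r)$.

**Algorithm 2.1**

**Initialization:** *$x^0=r$, and $y_i^0=0$ for all $i$.*

**Iterative step:** *With $i=i_t$, calculate*

$$x^{t+1}=P^f_{C_i}\big(\nabla f^*(\nabla f(x^t)+y_i^t)\big),\qquad y_i^{t+1}=y_i^t+d^t,\tag{2.1}$$

*where $d^t\triangleq\nabla f(x^t)-\nabla f(x^{t+1})$. The other memory vectors are unchanged.*

**Control:** *The indices $i_0,i_1,\ldots$ are independent, and $\mathbb P(i_t=i)=p_i>0$.*

The step (2.1) is that of [5, (2.3)–(2.5)], with the gradients of the memory vectors stored in place of the vectors themselves.

We translate the space and add an affine function to $f$ so that

$$x^*=0,\qquad f(0)=0,\qquad\nabla f(0)=0.\tag{2.2}$$

Put $\rho\triangleq\nabla f(r)$. Then $f\ge0$, $\langle\rho,x\rangle\le0$ on $C$, and $\nabla f(x^t)=\rho-\sum_i y_i^t$. The support function $\sigma_i$ of $C_i$ is nonnegative. For finitely supported $y$, define the dual objective

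$$\Phi(y)\triangleq f^*\Big(\rho-\sum_i y_i\Big)+\sum_i\sigma_i(y_i).$$

Its value at time $t$ is

$$\Phi_t=D_f(0,x^t)+\sum_i\sigma_i(y_i^t)\ge0.\tag{2.3}$$

Let $x'$ and $y_i'$ be the vectors that (2.1) would produce if $i$ were drawn at time $t$. By (A.1), $x'\in\partial\sigma_i(y_i')$. Therefore $\sigma_i(y_i')=\langle y_i',x'\rangle$, and $y_i'$ minimizes $\Phi$ over its $i$-th block. Substitution shows that $\Phi$ would decrease by

$$\delta_i(t)\triangleq D_f(x',x^t)+\big[\sigma_i(y_i^t)-\langle y_i^t,x'\rangle\big],\tag{2.4}$$

where both terms are nonnegative. The expected decrease, given the past, is $g_t\triangleq\sum_i p_i\delta_i(t)$. Hence

$$\sum_t\mathbb E g_t\le\Phi_0.\tag{2.5}$$

We write $a\lesssim b$ when $a\le cb$ for a positive constant $c$ independent of the running indices and of the draws, and $a\asymp b$ when also $b\lesssim a$.

All iterates, and all the points $x'$, lie in the compact set $Q\triangleq\{x\in S\mid D_f(0,x)\le\Phi_0\}$. By (A.2),

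$$\|x'-x^t\|^2\lesssim\delta_i(t),\qquad\|d^t\|^2\lesssim\Phi_t-\Phi_{t+1}.\tag{2.6}$$

In particular, all $\|d^t\|$ are bounded by a constant $R$. By (2.5), almost surely $\delta_i(t)\to0$ for each $i$, so that

$$\text{almost surely every cluster point of }\{x^t\}\text{ belongs to }C.\tag{2.7}$$

The next lemma bounds the later motion of the iterates in terms of the decreases available at one fixed time.

**Lemma 2.1** *Fix $s$, and let $h_i(w)\triangleq\langle w,x^s\rangle-\sigma_i(y_i^s+w)+\sigma_i(y_i^s)$. There is a constant $L$ such that*

$$h_i(w)\le N\delta_i(s)+L\|w\|^2/N\qquad\text{whenever }N\ge1,\ \|w\|\le RN.\tag{2.8}$$

*Moreover, for all $t\ge s$,*

$$\|x^t-x^s\|^2\lesssim\sum_{u=s}^{t-1}\delta_{i_u}(s)+\Phi_s-\Phi_t.\tag{2.9}$$

**Proof.** Put $\xi=\nabla f(x^s)$. For any finitely supported perturbation $(w_i)$,

$$\Phi\big(y^s+(w_i)\big)-\Phi_s=D_{f^*}\Big(\xi-\sum_iw_i,\ \xi\Big)-\sum_ih_i(w_i).\tag{2.10}$$

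If only block $i$ is perturbed, the left side is at least $-\delta_i(s)$. The Hessian of $f^*$ is bounded on bounded sets, so $h_i(w)\le\delta_i(s)+L\|w\|^2$ for $\|w\|\le R$. Since $h_i$ is concave and $h_i(0)=0$, we have $h_i(w)\le Nh_i(w/N)$. This gives (2.8).

Now take $w_i=y_i^t-y_i^s$. For each index visited in $[s,t)$, apply (2.8) with $N$ equal to the number of visits. By the Cauchy–Schwarz inequality, $\|w_i\|^2/N$ is at most the sum of $\|d^u\|^2$ over those visits. Thus (2.10) yields

$$D_f(x^s,x^t)\le\sum_{u=s}^{t-1}\big(\delta_{i_u}(s)+L\|d^u\|^2\big),$$

and (2.9) follows from (2.6) and (A.2). ∎

## 3. CONVERGENCE UP TO THE CRITICAL EXPONENT

**Theorem 3.1** *Under the assumptions of Section 2, if $m_k=O(k^3)$, then the sequence generated by Algorithm 2.1 converges almost surely to $P_C^f(r)$.*

**Proof.** Consider the gap

$$\Gamma_t\triangleq\sum_i\big[\sigma_i(y_i^t)-\langle y_i^t,x^t\rangle\big].$$

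By (2.3), $\Phi_t=\Gamma_t+\langle\rho,x^t\rangle-f(x^t)$, and by (2.7), $\limsup\langle\rho,x^t\rangle\le0$. It therefore suffices to prove that $\liminf\Gamma_t\le0$. Indeed, the monotone sequence $\Phi_t$ then tends to zero, and so does $x^t$.

We estimate the contribution of frequently drawn sets by adapting the summability argument of Boyle and Dykstra [3]. For rarely drawn sets we use (2.9).

**Step 1: Observation times.** Put $s_0=0$. For $k\ge1$, let $s_k$ minimize $\mathbb Eg_s$ over $2^k\le s<2^{k+1}$. These times are deterministic, and $\sum_k2^k\mathbb Eg_{s_k}\le\Phi_0$. Define

$$B_k\triangleq2^kg_{s_k}+\sum_{u=s_k}^{s_{k+1}-1}\delta_{i_u}(s_k)+\Phi_{s_k}-\Phi_{s_{k+1}}.$$

By independence, the middle sum has expectation at most $2^{k+2}\mathbb Eg_{s_k}$. Thus $\sum_kB_k<\infty$ almost surely. By (2.6) and (2.9),

$$\sum_{u=s_k}^{s_{k+1}-1}\|d^u\|^2\lesssim B_k,\qquad\max_{s_k\le u\le s_{k+1}}\|x^u-x^{s_k}\|^2\lesssim B_k.\tag{3.1}$$

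**Step 2: Counting visits.** For a given $k$, call $i$ *frequent* if $k2^kp_i\ge1$, and *rare* otherwise. By hypothesis there are $O(k^4)$ frequent indices, and the rare indices have total probability $O(k^22^{-k})$. We claim that almost surely, for all large $k$:

(a) each frequent $i$ is drawn at most $6k2^kp_i$ times before $s_k$;

(b) for $1\le l\le k$, the number of rare draws in $[s_{k-l},s_{k-l+1})$ is $O(k^22^{-l/2})$.

By (A.3), a given frequent index violates (a) with probability at most $k^{-6}$. Hence (a) fails with probability $O(k^{-2})$.

The number in (b) is binomial, with mean at most $ck^22^{-l}$ for some constant $c$. By Chebyshev's inequality, it exceeds $2ck^22^{-l/2}$ with probability $O(k^{-2})$. We use this for $l\le4\log_2k$. The remaining intervals together contain a rare draw with probability $O(k^{-2})$. So (b) fails with probability $O(k^{-2}\log k)$, and the Borel–Cantelli lemma proves the claim.

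**Step 3: Frequent indices.** Let $s=s_k$ and fix $A\ge6$. The $i$-th term of $\Gamma_s$ is $h_i(-y_i^s)$. By (a), we may apply (2.8) with $N=Ak2^kp_i$, and

$$\frac{\|y_i^s\|^2}{N}\le\frac6A\sum_{u<s,\ i_u=i}\|d^u\|^2.$$

Since $\sum_u\|d^u\|^2\lesssim1$, the frequent indices contribute at most $AkB_k+O(1/A)$ to $\Gamma_s$.

**Step 4: Rare indices.** If $i_u=i$, then $x^{u+1}\in\partial\sigma_i(y_i^{u+1})$, so $\sigma_i(y_i^{u+1})-\sigma_i(y_i^u)\le\langle d^u,x^{u+1}\rangle$. Summing over the visits to $i$, we get

$$\sigma_i(y_i^s)-\langle y_i^s,x^s\rangle\le\sum_{u<s,\ i_u=i}\langle d^u,x^{u+1}-x^s\rangle.$$

By (b), (3.1) and the Cauchy–Schwarz inequality, the rare indices contribute at most a constant times

$$\sum_{l=1}^kk2^{-l/4}\sqrt{B_{k-l}}\sum_{q=1}^l\sqrt{B_{k-q}}\ \lesssim\ k\sum_{l=1}^kl2^{-l/4}B_{k-l}.$$

Put $\tilde B_k\triangleq B_k+\sum_{l=1}^kl2^{-l/4}B_{k-l}$. We have shown that

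$$\Gamma_{s_k}\le(A+O(1))\,k\tilde B_k+O(1/A).$$

The sequence $\tilde B_k$ is summable, so $\liminf k\tilde B_k=0$. Letting $A\to\infty$ completes the proof. ∎

For $f=\frac12\|\cdot\|^2$, the same proof gives almost sure norm convergence in any Hilbert space. One only has to use weak cluster points in (2.7).

## 4. WRONG LIMITS IN THE CASE OF HALF-SPACES

**Theorem 4.1** *Let $n\ge3$ and $\kappa>3n/(n-1)$, and assume that $m_k\ge k^\kappa$ for all large $k$. Let $f$ be as in Section 2, and let $r$ and $x^*$ be distinct points of $S$. Then there are pairwise distinct closed half-spaces $C_1,C_2,\ldots$ in $\mathbf R^n$ such that $C$ is a ray with endpoint $x^*$, $P_C^f(r)=x^*$, and the sequence generated by Algorithm 2.1 converges almost surely to a point of $C\setminus\{x^*\}$.*

**Proof.** We construct simplicial cones that shrink to a ray, one facet being replaced at a time. Each facet is represented by a large group of almost identical half-spaces. There is a period during which the group is drawn often but its individual members are seldom drawn twice, so that it acquires memory and releases almost none. This keeps the iterates away from the apex. By the time the memory is released, a later group has taken over.

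We use the normalization (2.2), and note that $\rho\ne0$. Put $\alpha=\kappa/n$, so that $\kappa-\alpha>3$. Choose $\theta\in(0,\frac12)$ with

$$7\theta\le\alpha,\qquad3+9\theta\le\kappa-\alpha,\tag{4.1}$$

and set $\gamma=\frac12+\theta$ and $\varepsilon_j=j^{-\gamma}$. Then $\sum_j\varepsilon_j^2\log^2j<\infty$.

**Step 1: Nested simplices.** We define simplices $K_3\supseteq K_4\supseteq\cdots$ with vertices $v_a^j$, where $a$ is read modulo $n$. The vertices of $K_3$ are the standard basis vectors $e_a$. To pass from $K_j$ to $K_{j+1}$, put

$$v_a^{j+1}=v_a^j+\mu_{j,a}(v_{j+1}^j-v_a^j),\qquad
\mu_{j,a}=\begin{cases}\varepsilon_j^2,&a\equiv j,\\ 2\gamma/j,&a\equiv j+2,\\ \gamma/j,&\text{otherwise.}\end{cases}\tag{4.2}$$

Vertex $j+1$ stays fixed and the others slide towards it. Among the facet hyperplanes, only the one opposite vertex $j+1$ changes.

Let $V_j$ be the matrix with columns $v_a^j$. Then $V_{j+1}=V_jM_j$, where $M_j$ is invertible and has column sums one. Multiplying $n$ consecutive factors gives

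$$M_j\cdots M_{j+n-1}=I+\frac\gamma jH+O(\varepsilon_j^2),\qquad He_a=\mathbf 1-ne_a+e_{a-1}-e_{a+1},$$

where $\mathbf 1=\sum_ae_a$. The subspace $Z=\mathbf 1^\perp$ is invariant under each $M_j$, and $\langle Hw,w\rangle=-n\|w\|^2$ on $Z$. So this product multiplies the length of each vector of $Z$ by

$$1-n\gamma/j+O(\varepsilon_j^2)=(\varepsilon_{j+n}/\varepsilon_j)\big(1+O(\varepsilon_j^2)\big).$$

The errors are summable, and hence $\|V_jw\|\asymp\varepsilon_j\|w\|$ on $Z$. Thus $K_j$ is an affine image of a regular simplex, of size $\varepsilon_j$ and of bounded distortion.

The simplices shrink to a point $v^*$. Since $H\mathbf 1=0$, the centroids of $K_j$ and $K_{j+n}$ differ by $O(\varepsilon_j^3)$. It follows that $v^*$ is within $o(\varepsilon_j)$ of the centroid of $K_j$. We now rotate the whole configuration about the origin so that $\langle\rho,v^*\rangle=0$.

Put $z_j\triangleq v_j^j$. Let $\ell_j$ be the unit vector orthogonal to all other vertices of $K_j$, with $\langle\ell_j,z_j\rangle>0$. For large $j$, the cone over $K_j$ is

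$$\{x\mid\langle\ell_m,x\rangle\ge0\ \text{ for }j-n<m\le j\}.$$

On $K_j$, each of these $n$ functionals is comparable to $\varepsilon_j$ times the corresponding barycentric coordinate. For large $j$ and $m$ we obtain

$$\langle\ell_m,v^*\rangle\asymp\varepsilon_m,\qquad\langle\ell_m,v\rangle\gtrsim\varepsilon_m^3\quad(v\in K_{m+n}),\tag{4.3}$$

$$|\langle\ell_m,z_j\rangle|\lesssim\varepsilon_j^3\qquad(j-n<m<j\ \text{ or }\ m=j+1),\tag{4.4}$$

$$-\langle\ell_{j+k},z_j\rangle\lesssim\varepsilon_j\min(1,k/j),\qquad\langle\ell_{j+k},z_j\rangle\lesssim\varepsilon_j\qquad(k\ge0).\tag{4.5}$$

The second part of (4.3) holds because, in the passage to $K_{m+n}$, all the fractions in (4.2) are $\gtrsim\varepsilon_m^2$. In (4.4) the value is zero for $m<j$, while $\ell_{j+1}$ vanishes at $v_j^{j+1}$, which is within $O(\varepsilon_j^3)$ of $z_j$. For (4.5), the point $v_j^{j+k}\in K_{j+k}$ is within $O(\varepsilon_j\min(1,k/j))$ of $z_j$, and $\ell_{j+k}$ vanishes somewhere on $K_j$.

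**Step 2: The half-spaces.** Fix a sufficiently large $j_1$. For $j\ge j_1$, the integers $k_j=\lceil\alpha\log_2j!\rceil$ increase strictly and exceed $j$. By hypothesis we can choose a group $G_j$ of $\lfloor j^\kappa\rfloor$ indices from those counted by $m_{k_j}$. Put $q_j=(j!)^{-\alpha}$. Then

$$p_i\asymp q_j\quad(i\in G_j),\qquad\pi_j\triangleq\sum_{i\in G_j}p_i\asymp j^\kappa q_j\asymp q_{j-n},\qquad\frac{\pi_{j+1}}{\pi_j}\asymp j^{-\alpha}.\tag{4.6}$$

Choose pairwise distinct unit vectors $a_i$ with $\|a_i-\ell_j\|\le\varepsilon_j^4$ for $i\in G_j$, and let

$$C_i\triangleq\{x\mid\langle a_i,x\rangle\ge0\}.$$

Since $j_1$ is large, (4.3) also holds with $a_i$ in place of $\ell_m$ for $i\in G_m$. To the indices outside the groups we assign distinct half-spaces $\{x\mid\langle v^*,x\rangle\ge-c_i\}$, with $c_i>0$ so large that they contain $Q$. A visit to one of these changes nothing.

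We have $C=\mathbf R_+v^*$. Indeed, the ray lies in every $C_i$. Conversely, if $x\in C$, then by (4.3) the addition of $O(\varepsilon_j^3)\|x\|v^*$ puts $x$ in the cone over $K_j$, for every large $j$. As $\langle\rho,v^*\rangle=0$, (A.1) gives $P_C^f(r)=0$.

The memory vectors of the groups are $y_i^t=-\lambda_i^ta_i$ with $\lambda_i^t\ge0$. Hence

$$\nabla f(x^t)=\rho+\sum_i\lambda_i^ta_i,\qquad\Phi_t=D_f(0,x^t)\asymp\|x^t\|^2.\tag{4.7}$$

Taking the inner product with $v^*$ gives

$$\sum_m\varepsilon_m\sum_{i\in G_m}\lambda_i^t\lesssim\|x^t\|.\tag{4.8}$$

We also need a lower bound on $\Phi_t$. The functional $\langle\rho,\cdot\rangle$ is not constant on the affine hull of the simplices, since it vanishes at $v^*$ and $\rho\ne0$. Given $M\ge j_1$, move from $v^*$ within this hull by a small multiple of $\varepsilon_M$. We obtain a point $v$ with $\langle\rho,v\rangle\gtrsim\varepsilon_M$ and with $\langle a_i,v\rangle\ge0$ in all groups up to $G_M$. Taking the inner product of (4.7) with $v$ shows that

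$$\Phi_t\gtrsim\varepsilon_M^2\quad\text{if no group beyond }G_M\text{ is drawn before time }t.\tag{4.9}$$

In particular, $\Phi_t>0$ at every finite time.

Let $t_j=\lceil j^{2+7\theta}/\pi_j\rceil$, and call $J_j=[t_j,2t_j)$ the $j$-th *stage*. The stages are disjoint for $j\ge j_1$. A time $s\in J_j$ is a *checkpoint* if

$$g_s\le\frac{\pi_j\varepsilon_j^6}{\log j}\,\Phi_s.\tag{4.10}$$

If stage $j$ has no checkpoint, then

$$\sum_{t\in J_j}\frac{g_t}{\Phi_t}\ge\frac{j^{-1+\theta}}{\log j}.\tag{4.11}$$

**Step 3: The state at a checkpoint.** Let $s$ be a checkpoint of a large stage $j$, and write $x=x^s$ and $\varepsilon=\varepsilon_j$. All $o(\cdot)$ terms below are uniform in the draws.

By (4.6) and (4.10), each group $G_m$ with $j-n<m\le j$ contains an index with $\delta_i(s)=o(\varepsilon^6)\|x\|^2$. By (2.6), $\langle\ell_m,x\rangle\ge-o(\varepsilon^3)\|x\|$ for these $m$. Using (4.3), we can therefore write

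$$x=\tau v-\zeta v^*,\qquad v\in K_j,\quad\tau\asymp\|x\|,\quad0\le\zeta=o(\varepsilon^2)\tau.\tag{4.12}$$

Call $i$ *old* if $i\in G_m$ with $m\le j-n$. For such an index, (4.3) and (4.12) give $\langle a_i,x\rangle\gtrsim\tau\varepsilon_m^3\ge\tau\varepsilon^3$. Old indices have $p_i\gtrsim\pi_j$, so

$$\sum_{i\text{ old}}\delta_i(s)=o(\varepsilon^6)\tau^2.$$

A visit to an old index would thus move $x$ by only $o(\varepsilon^3)\tau$, to a point $x'$ with $\langle a_i,x'\rangle\gtrsim\tau\varepsilon^3$. By (2.4), $\delta_i(s)\ge\lambda_i^s\langle a_i,x'\rangle$. Consequently

$$\sum_{i\text{ old}}\lambda_i^s\lesssim\varepsilon^3\tau.\tag{4.13}$$

**Step 4: The decrease after a checkpoint.** For $i\in G_{j+k}$ with $k=0$ or $k\ge2$, define

$$\omega(i)\triangleq\min\Big\{1,\ \max\Big(\frac{k^2}{j^2},\frac{\lambda_i^s}{\varepsilon\tau}\Big)\Big\}.$$

Put $\omega(i)=0$ for all other indices. We claim that, for *every* finite continuation $i_s,\ldots,i_{t-1}$ of the control,

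$$\Phi_s-\Phi_t\lesssim\varepsilon^2(1+W)\Phi_s,\qquad W\triangleq\sum_{u=s}^{t-1}\omega(i_u).\tag{4.14}$$

Let $z=\tau z_j$ and $b_i=\lambda_i^t-\lambda_i^s$. The identity $D_f(z,\cdot)-D_f(0,\cdot)=f(z)-\langle\nabla f(\cdot),z\rangle$ and (4.7) give

$$\Phi_s-\Phi_t\le D_f(z,x^s)-\tau\sum_ib_i\langle a_i,z_j\rangle.\tag{4.15}$$

By (4.12), $\|z-x^s\|\lesssim\varepsilon\tau$, so the first term is $O(\varepsilon^2\tau^2)$. We bound $-\sum_ib_i\langle a_i,z_j\rangle$ from above in three parts.

For old indices, $0\le\langle a_i,z_j\rangle\le1$ and $-b_i\le\lambda_i^s$. By (4.13), they contribute at most $O(\varepsilon^3\tau)$.

For the other groups we use (4.8) at both times $s$ and $t$, noting that $\|x^t\|\lesssim\tau$. It shows that replacing each $a_i$ by the vector $\ell_m$ of its group changes the sum by $O(\varepsilon^3\tau)$. It also shows that the groups listed in (4.4) contribute $O(\varepsilon^2\tau)$.

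By (4.5), the remaining groups contribute at most a constant times

$$\varepsilon\sum_{k=0\text{ or }k\ge2}\ \sum_{i\in G_{j+k}}\big[\min(1,k/j)\,b_i^++b_i^-\big],$$

where $b_i^\pm$ are the positive and negative parts. If $\lambda_i^s\le\varepsilon\tau$, then $b_i^-\le\varepsilon\tau\omega(i)$, and $b_i=0$ unless $i$ is visited. These negative parts sum to at most $\varepsilon\tau W$. Each of the other terms is at most $\sqrt{\omega(i)}\,|b_i|$. Together they are bounded by

$$2\sum_{u=s}^{t-1}\sqrt{\omega(i_u)}\,\|d^u\|\lesssim\sqrt{W(\Phi_s-\Phi_t)}.$$

Thus (4.15) gives

$$\Phi_s-\Phi_t\lesssim\varepsilon^2\tau^2(1+W)+\varepsilon\tau\sqrt{W(\Phi_s-\Phi_t)}.$$

Since $\tau^2\asymp\Phi_s$, this implies (4.14).

**Step 5: One checkpoint leads to the next.** Put $\eta_j=\varepsilon_j^2\log^2j$. Let $s$ be the first checkpoint of stage $j$, which is a stopping time, and condition on the draws before $s$. We show that, except with probability $O(j^{-2})$,

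$$\text{stage }j+1\text{ has a checkpoint, and }\ \Phi_{2t_{j+1}}\ge(1-\eta_j)\Phi_s.\tag{4.16}$$

Take $W$ over the interval $[s,2t_{j+1})$. The sequence $q_m/\varepsilon_m$ decreases for large $m$, so (4.8) gives $\sum_{m\ge j}\sum_{i\in G_m}p_i\lambda_i^s\lesssim q_j\tau/\varepsilon$. By (4.6) and (4.1),

$$\mathbb EW\lesssim t_{j+1}\Big(\sum_{k\ge2}\frac{k^2}{j^2}\pi_{j+k}+\frac{q_j}{\varepsilon^2}\Big)\lesssim j^{7\theta-\alpha}+j^{3+9\theta+\alpha-\kappa}\lesssim1.$$

By the first inequality in (A.4), $W\le2\log j$ except with probability $O(j^{-2})$.

Suppose that $W\le2\log j$. Apply (4.14) to the actual control up to time $t$, followed by one visit to an arbitrary index $i$. For large $j$ this gives

$$\Phi_s-\Phi_t+\delta_i(t)\le\tfrac12\eta_j\Phi_s\qquad\text{for all }i\text{ and all }s\le t\le2t_{j+1}.\tag{4.17}$$

This proves the second assertion in (4.16). It also shows that $\Phi_t\ge\Phi_s/2$ and $\delta_i(t)\le\eta_j\Phi_t$.

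For $t\in J_{j+1}$ define, whatever the value of $W$,

$$X_t\triangleq\min\Big(1,\frac{\Phi_t-\Phi_{t+1}}{\eta_j\Phi_t}\Big),$$

and let $\bar X_t$ be its expectation given the draws before $t$. By the second inequality in (A.4), $\sum\bar X_t\le2\sum X_t+4\log j$ except with probability at most $j^{-2}$. When (4.17) holds, $\sum X_t\le1$ and $\bar X_t=g_t/(\eta_j\Phi_t)$. Outside the two exceptional events, therefore,

$$\sum_{t\in J_{j+1}}\frac{g_t}{\Phi_t}\le\eta_j(2+4\log j)\lesssim j^{-1-2\theta}\log^3j.$$

For large $j$ this excludes (4.11) at stage $j+1$. Thus (4.16) is proved.

**Step 6: Checkpoints occur infinitely often.** Let $N$ be large and $T=2t_{2N}$. Let $M$ be the least integer $\ge2N$ such that no group beyond $G_M$ is drawn before time $T$. By (4.6),

$$\mathbb EM\le2N+T\sum_{m>2N}m\pi_m\lesssim N^7.$$

Using $1-u\le-\log u$, then (4.9) and Jensen's inequality, we find

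$$\sum_{t<T}\mathbb E\frac{g_t}{\Phi_t}\le\mathbb E\log\frac{\Phi_0}{\Phi_T}\lesssim\log N.$$

Hence some deterministic $j\in[N,2N]$ satisfies $\mathbb E\sum_{t\in J_j}g_t/\Phi_t\lesssim(\log N)/N$. By (4.11) and Markov's inequality, that stage lacks a checkpoint with probability $O(N^{-\theta}\log^2N)$. This tends to zero, so almost surely infinitely many stages have checkpoints.

**Step 7: The limit.** By Step 5 and the Borel–Cantelli lemma, almost surely every sufficiently late stage that has a checkpoint satisfies (4.16). By Step 6 such a stage exists. By induction, all later stages have checkpoints, and the values of $\Phi$ at successive first checkpoints have ratios at least $1-\eta_j$. These values are positive and $\sum\eta_j<\infty$. Therefore

$$\Phi_\infty\triangleq\lim\Phi_t>0\qquad\text{almost surely.}$$

By (2.7) and (4.7), every cluster point of $\{x^t\}$ lies on $\mathbf R_+v^*\cap S$ and satisfies $D_f(0,x)=\Phi_\infty$. The function $u\mapsto D_f(0,uv^*)$ has derivative $u\langle\nabla^2f(uv^*)v^*,v^*\rangle$, which is positive for $u>0$. So there is exactly one cluster point, and it is not the origin. ∎

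**Corollary 4.1** *Let $p_i$ be proportional to $\exp(-i^\beta)$, where $\beta>0$. Algorithm 2.1 converges almost surely to $P_C^f(r)$, in every dimension and for all data satisfying the assumptions of Section 2, if and only if $\beta\ge1/4$. The conclusion of Theorem 4.1 holds whenever $n\ge3$ and $\beta<(n-1)/(4n-1)$. If instead $p_i$ is proportional to $i^{-b}$, where $b>1$, that conclusion holds for every $n\ge3$.*

**Proof.** In the first case $m_k\asymp k^{1/\beta-1}$ for large $k$ if $\beta<1$, and $m_k$ is bounded if $\beta\ge1$. In the second case $m_k$ grows exponentially. Apply Theorems 3.1 and 4.1. ∎

For $f=\frac12\|\cdot\|^2$, Theorem 4.1 is a statement about Hildreth's algorithm. Fixing a typical realization gives a deterministic control which visits every half-space with positive limiting frequency and still produces a wrong limit.

We have not determined the critical exponent in a fixed dimension $n\ge3$; our theorems place it between $3$ and $3n/(n-1)$. We also leave open whether failure can occur in the plane, or when $C$ has interior points.

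## 5. THE CASE OF $I$-PROJECTIONS

Let $\Delta_N$ be the simplex of probability vectors on $N$ points. Regard $f(x)=\sum_jx_j\log x_j$ as a function on the $(N-1)$-dimensional affine hull of $\Delta_N$, equal to $+\infty$ outside $\Delta_N$. It satisfies the assumptions of Section 2, its zone consists of the strictly positive probability vectors, and $P^f$ is the $I$-projection.

The gradient of $f$ is $\log x$ modulo constant vectors. The step (2.1) therefore multiplies $x^t$ coordinatewise by the memory vector $\exp y_i^t$, normalizes, and projects. The ratio of the point projected to its projection becomes the new memory vector, up to an irrelevant scalar factor. This is the step of Dykstra's procedure [7]. Since $I$-projection onto a half-space is the same as $I$-projection onto its intersection with $\Delta_N$, Corollary 4.1 gives the following result.

**Corollary 5.1** *Run Dykstra's $I$-projection procedure from a strictly positive $r\in\Delta_N$, on closed convex sets $C_1,C_2,\ldots\subseteq\Delta_N$ with a strictly positive common point, drawing the sets independently with probabilities $p_i$.*

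*(i) If $p_i$ is proportional to $\exp(-i^\beta)$ with $\beta\ge1/4$, the procedure converges almost surely to the $I$-projection of $r$ onto $C$.*

*(ii) Let $N\ge4$. Suppose that $p_i$ is proportional to $i^{-b}$ with $b>1$, or to $\exp(-i^\beta)$ with $0<\beta<(N-2)/(4N-5)$. Then for every such $r$ there are such sets, each given by one linear inequality, for which the procedure converges almost surely to a different point of $C$.*

## REFERENCES

[1] H. H. Bauschke and J. M. Borwein (1997), Legendre functions and the method of random Bregman projections, *Journal of Convex Analysis* **4**, 27–67.

[2] H. H. Bauschke and A. S. Lewis (2000), Dykstra's algorithm with Bregman projections: a convergence proof, *Optimization* **48**, 409–427.

[3] J. P. Boyle and R. L. Dykstra (1986), A method for finding projections onto the intersection of convex sets in Hilbert spaces, *Lecture Notes in Statistics* **37**, Springer-Verlag, 28–47.

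[4] L. M. Bregman, Y. Censor and S. Reich (1999), Dykstra's algorithm as the nonlinear extension of Bregman's optimization method, *Journal of Convex Analysis* **6**, 319–333.

[5] Y. Censor and S. Reich (1998), The Dykstra algorithm with Bregman projections, *Communications in Applied Analysis* **2**, 407–420.

[6] R. L. Dykstra (1983), An algorithm for restricted least squares regression, *Journal of the American Statistical Association* **78**, 837–842.

[7] R. L. Dykstra (1985), An iterative procedure for obtaining $I$-projections onto the intersection of convex sets, *The Annals of Probability* **13**, 975–984.

[8] N. Gaffke and R. Mathar (1989), A cyclic projection algorithm via duality, *Metrika* **36**, 29–54.

[9] S. P. Han (1988), A successive projection method, *Mathematical Programming* **40**, 1–14.

[10] C. Hildreth (1957), A quadratic programming procedure, *Naval Research Logistics Quarterly* **4**, 79–85.

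[11] H. Hundal and F. Deutsch (1997), Two generalizations of Dykstra's cyclic projections algorithm, *Mathematical Programming* **77**, 335–355.

[12] K. C. Kiwiel (1997), Free-steering relaxation methods for problems with strictly convex costs and linear constraints, *Mathematics of Operations Research* **22**, 326–349.

[13] I. Necoara and O. Fercoq (2022), Linear convergence of random dual coordinate descent on nonpolyhedral convex problems, *Mathematics of Operations Research* **47**.

[14] P. Pinto and N. Pischke (2024), On Dykstra's algorithm with Bregman projections, Oberwolfach Preprint 2024-04.

[15] R. T. Rockafellar (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ, USA.

[16] P. Tseng (1993), Dual coordinate ascent methods for non-strictly convex minimization, *Mathematical Programming* **59**, 231–247.

## APPENDIX: LEGENDRE FUNCTIONS AND TAIL BOUNDS

A closed proper convex function is *Legendre* if it is essentially smooth and is strictly convex on the interior of its domain. For $f$ as in Section 2, $\nabla f$ maps $S$ bijectively onto $\mathbf R^n$, with inverse $\nabla f^*$ [15, Theorem 26.5]. By the inverse function theorem, $f^*$ has a continuous positive definite Hessian. Also $D_f(x,z)=D_{f^*}(\nabla f(z),\nabla f(x))$ for $x,z\in S$.

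If a closed convex set $\Omega$ meets $S$ and $z\in S$, then $P^f_\Omega(z)$ exists. It is the unique point $x\in\Omega\cap S$ with

$$\langle\nabla f(z)-\nabla f(x),\,w-x\rangle\le0\qquad\text{for all }w\in\Omega;\tag{A.1}$$

see [1, Section 3].

Under (2.2) we have $D_f(0,x)=f^*(\nabla f(x))$. The sublevel sets of $f^*$ are compact because $0\in S$, so $Q$ is a compact subset of $S$. On a compact convex neighborhood of $Q$ in $S$, the bounds on the Hessian give

$$D_f(x,z)\asymp\|x-z\|^2\asymp\|\nabla f(x)-\nabla f(z)\|^2.\tag{A.2}$$

For a binomial variable $\nu$ and a real number $N>\mathbb E\nu$, Chernoff's bound states that

$$\mathbb P(\nu\ge N)\le(\mathrm e\,\mathbb E\nu/N)^N.\tag{A.3}$$

Finally, let $\{X_t\}$ be a finite adapted sequence with values in $[0,1]$, and let $\bar X_t$ be the conditional expectation of $X_t$ given the past. On $[0,1]$ we have $\mathrm e^u\le1+2u$ and $\mathrm e^{-u}\le1-u/2$. Successive conditioning therefore gives

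$$\mathbb E\exp\sum_t(X_t-2\bar X_t)\le1,\qquad\mathbb E\exp\sum_t\big(\tfrac12\bar X_t-X_t\big)\le1.\tag{A.4}$$

By Markov's inequality, each of the two sums exceeds $2\log j$ with probability at most $j^{-2}$.
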